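# Hierarchical Over-the-Air Aggregation with Many Users: Time Sharing Is First-Order Optimal for a Crowded Hotspot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a parameter server (PS) can recover the exact modular sum of the updates of $M$ mobile users (MUs) through $C$ intermediate servers (ISs). The channels are Gaussian, static and known to all nodes, there is no feedback, and arbitrary codes are allowed. We first consider a hotspot, whose MUs share one path-loss profile and have independent truncated Rayleigh fading. When $M$ exceeds a sufficiently large power of the signal-to-noise ratio (SNR), we determine the aggregation capacity to within $O((\log \mathrm{SNR})^{2/3})$ bits, with high probability over the fading and for any Gaussian backhaul. To this accuracy, it is optimal to aggregate at one IS at a time. The worst-case ratio of the capacity to the cut-set bound is, to first order, exactly $1-(1-1/C)^C$. This contrasts with wired and linear deterministic networks, in which sums are computed at the cut-set rate for any number of users. For arbitrary user channels and orthogonal backhaul links, we show that a fraction $0.41$ of the cut-set bound is achievable, up to $O(\log(2CK))$ bits for $K$-antenna ISs, however large $M$ is.

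## I. Introduction

Much of the data used in machine learning is collected by wireless devices. In federated learning (FL), the data stays on these devices, which repeatedly send model updates to a parameter server (PS) [1]. The PS needs only the sum of the updates. Over-the-air (OTA) aggregation lets the channel form this sum, so that the mobile users (MUs) do not have to take turns [2], [3].

Path loss limits this approach when the MUs are far from the PS. Hierarchical FL places intermediate servers (ISs) near dense groups of MUs [4]. Aygün, Kazemi, Gündüz and Duman [5] proposed OTA aggregation on both hops of such a system. They analyzed an uncoded scheme in which every MU is assigned to one IS and interferes with the others. Their work raises two questions about the architecture itself. How should a dense group of MUs use the several ISs that hear it? Can the group aggregate as fast as each of its members could communicate alone?

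Existing results suggest that it can. A single MU can communicate within a constant gap of the cut-set bound [6]. Sums can be computed at the cut-set rate in wired networks [7] and in linear deterministic networks [8]. The closest Gaussian results are those of Zhan, Park, Gastpar and Sahai [8] and Jeon, Wang and Gastpar [9]. They use compute-and-forward [10] to approach the cut-set bound for classes of networks with superposition but without broadcast, which excludes inter-cluster interference. With broadcast, achievable computation rates are given in [10]–[12]. Stronger converses than the cut-set bound are known when several receivers want the sum [13], [14], and when a discrete channel is mismatched to the function [15]. We are not aware of one that changes the leading order for a Gaussian network with one destination, perfect channel state information (CSI) and an unrestricted message alphabet.

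We answer both questions for a crowded hotspot. We keep the two-hop architecture and antenna configuration of [5]. In contrast to [5], we consider exact sums over static channels known to all nodes, and we optimize over all codes without feedback. Our contributions are as follows:

- We determine the aggregation capacity of a hotspot with truncated Rayleigh fading to within $O((\log\mathrm{SNR})^{2/3})$ bits, with high probability, when the number of MUs exceeds a sufficiently large power of the SNR. The optimal rate is given by a linear program that divides time among the ISs.
- We show that such a hotspot keeps at least a fraction $1-(1-1/C)^C$ of the cut-set bound to first order, and that this fraction is sharp. Two ISs already suffice to lose a quarter of the rate.
- For arbitrary user channels and orthogonal backhaul links, we achieve a fraction $0.41$ of the cut-set bound, up to a constant that does not depend on the number of MUs. No fraction above $1-1/e$ is possible.

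Section II gives the model, and Section III describes the aggregation scheme. Section IV states the capacity results, which Section V evaluates on examples. Section VI concludes the paper. The proofs are in the appendices.

## II. System Model

There are $M$ single-antenna MUs, $C$ ISs and a PS. Each IS has $K$ receive antennas and one transmit antenna, and the PS has $K'$ antennas. The two hops occupy separate resources, each of $n$ channel uses:

$$
\mathbf y_c(t)=\sum_{m=1}^M \mathbf h_{c,m}x_m(t)+\mathbf z_c(t),\qquad
\mathbf y_{PS}(t)=\sum_{c=1}^C \mathbf d_c\,x_{IS,c}(t)+\mathbf z_{PS}(t). \tag{1}
$$

The noise entries are independent $\mathcal{CN}(0,1)$ variables, and every codeword has energy at most $n$. The vectors $\mathbf h_{c,m}\in\mathbb C^K$ and $\mathbf d_c\in\mathbb C^{K'}$ are constant and known to all nodes. Logarithms are in base two, and $[C]\triangleq\{1,\dots,C\}$.

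The quantized update of the $m$-th MU is an element $W_m$ of a finite abelian group $\mathcal W$. The updates are independent and uniform. Each MU maps its update to a codeword, and each IS maps its entire received block to a codeword. The PS estimates $\sum_m W_m$.

The rate of a code is $\frac1n\log|\mathcal W|$. The *aggregation capacity* $R_{\rm agg}$ is the supremum of the rates achievable with vanishing average error probability as $n\to\infty$, over all groups and codes. Any random seed can be fixed, so we take codes to be deterministic.

For $\mathcal B\subseteq[C]$, let $\mathbf h_{\mathcal B,m}$ stack the vectors $\mathbf h_{c,m}$, $c\in\mathcal B$, and define

$$
f(\mathcal B)\triangleq\log\det\Big(\mathbf I+\sum_{c\in\mathcal B}\mathbf d_c\mathbf d_c^*\Big),\qquad
\mathcal P\triangleq\Big\{\mathbf r\ge0:\sum_{c\in\mathcal B}r_c\le f(\mathcal B)\ \ \forall\mathcal B\Big\}.
$$

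The set $\mathcal P$ is the capacity region of the second hop, which we call the backhaul. With $f_j\triangleq f([j])$ and $f_0=0$, it contains the corner point $(f_c-f_{c-1})_{c\in[C]}$ [16]. The backhaul is *orthogonal* if the $\mathbf d_c$ are mutually orthogonal. In that case $f(\mathcal B)=\sum_{c\in\mathcal B}b_c$, where $b_c=\log(1+\|\mathbf d_c\|^2)$.

The cut-set value is

$$
R_{\rm cut}\triangleq\min_{m\in[M]}\ \min_{\mathcal A\subseteq[C]}\Big\{f([C]\setminus\mathcal A)+\log\big(1+\|\mathbf h_{\mathcal A,m}\|^2\big)\Big\}. \tag{2}
$$

By [6], it is the capacity of the slowest MU communicating alone, up to a constant depending on the numbers of antennas.

## III. Scheduled Hierarchical Aggregation

A *schedule* assigns to each nonempty $\mathcal B\subseteq[C]$ a time fraction $\tau_{\mathcal B}\ge0$ and a forwarding rate $\rho_{\mathcal B}\ge0$, with $\sum_{\mathcal B}\tau_{\mathcal B}\le1$. The scheme below combines channel inversion [3], random beamforming [17], a common linear compression map [18], and shaping within a linear code [19]. It operates over $\mathbb F_p$ for a large prime $p$.

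### A. Cluster Aggregation

The set $\mathcal B$ is active for $n_{\mathcal B}=\lfloor n\tau_{\mathcal B}\rfloor$ slots. Each of these slots has a public unit vector $\boldsymbol\xi=(\boldsymbol\xi_c)_{c\in\mathcal B}$. The $m$-th MU selects a Gaussian integer $u_m$ with $|u_m|\le|\boldsymbol\xi^*\mathbf h_{\mathcal B,m}|$. It sends $u_m/(\boldsymbol\xi^*\mathbf h_{\mathcal B,m})$, or zero if the denominator vanishes.

Each active IS rounds $\boldsymbol\xi_c^*\mathbf y_c$ to the nearest Gaussian integer. The rounded values add up to

$$
\sum_m u_m+\zeta,\qquad |\zeta|\le|z|+C/\sqrt2,\quad z\sim\mathcal{CN}(0,1). \tag{3}
$$

This bound on the error does not depend on $M$.

### B. Global Aggregation

The ISs in $\mathcal B$ apply the same $\mathbb F_p$-linear map $\mathbf F_{\mathcal B}$, with $k_{\mathcal B}=\lfloor n_{\mathcal B}\rho_{\mathcal B}/\log p\rfloor$ outputs, to their $2n_{\mathcal B}$ integers. They send the results over the backhaul, and the PS adds them. An outer linear code removes the error in (3).

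**Lemma 1.** *Suppose that the loads $r_c=\sum_{\mathcal B\ni c}\tau_{\mathcal B}\rho_{\mathcal B}$ satisfy $\mathbf r\in\mathcal P$. Then*

$$
R_{\rm agg}\ge\min_m\sum_{\mathcal B}\tau_{\mathcal B}\min\big\{\rho_{\mathcal B},\log(1+\|\mathbf h_{\mathcal B,m}\|^2)\big\}-\kappa,
$$

*where $\kappa=\log(2eCK)+2\log(\pi e(C+3)^2)$. The group can be taken to be a vector space over any sufficiently large prime field.*

*Proof:* See Appendix E.

If $p$ exceeds the range of the sum of the quantized entries, the PS obtains their ordinary integer sum.

## IV. Capacity Analysis

We first consider a dense group of MUs at a common location.

**Assumption 1 (Hotspot).** We have $\mathbf h_{c,m}=\sqrt{\beta_c}\,\mathbf g_{c,m}$, where $\beta_1\ge\dots\ge\beta_C>0$ and $\beta_1\ge3$. The vectors $\mathbf g_{c,m}$ are drawn once, independently, from $\mathcal{CN}(0,\mathbf I_K)$ conditioned on $\|\mathbf g_{c,m}\|\ge g_0$. The threshold $g_0\in(0,1)$ is fixed.

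Truncation models the exclusion of MUs in a deep fade, as in [3]. Without it, the worst MU alone would drive the capacity to zero as $M$ grows.

Let $\ell_c\triangleq\log(1+\beta_c)$ and $\ell\triangleq\ell_1$. The time-sharing rate is

$$
R_{\rm ts}\triangleq\max\Big\{\sum_c r_c:\ \mathbf r\in\mathcal P,\ \ \sum_c\frac{r_c}{\ell_c}\le1\Big\}. \tag{4}
$$

Here all the MUs align their signals at the $c$-th IS for a fraction $r_c/\ell_c$ of the time, and that IS forwards its part of the sum.

**Theorem 1.** *There are constants $\alpha$ and $\kappa_1$, depending only on $C$, $K$ and $g_0$, with the following property. Under Assumption 1, if $M\ge(1+\beta_1)^\alpha$, then with probability at least $1-(1+\beta_1)^{-1}$ over the fading,*

$$
R_{\rm ts}-\kappa_1\ \le\ R_{\rm agg}\ \le\ R_{\rm ts}+\kappa_1\ell^{2/3} \tag{5}
$$

*for every backhaul. The upper bound still holds if further MUs with arbitrary channels are added.*

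*Proof:* See Appendix A.

**Corollary 1.** *Let $C\ge2$ and $\gamma_C\triangleq1-(1-1/C)^C$. Under the conditions of Theorem 1, and with the same probability,*

$$
R_{\rm agg}\ge\gamma_CR_{\rm cut}-O(1).
$$

*For the hotspot with orthogonal backhaul and*

$$
\ell_c=\ell(1-1/C)^{c-1},\qquad b_c=\ell_c/C\ \ (c<C),\qquad b_C=\ell_C, \tag{6}
$$

*we have $R_{\rm cut}=\ell+O(1)$ and $R_{\rm agg}=\gamma_C\ell+O(\ell^{2/3})$. The implied constants depend only on $C$, $K$ and $g_0$.*

*Proof:* See Appendix F.

**Remark 1.** The intuition is as follows. A single MU can superpose a fine layer for a near IS on a coarse layer for a far IS, since the fine layer stays below the noise at the far IS. With many MUs, the fine layers add up to a strong signal there. Because the MUs have different gain ratios, this signal is not determined by the desired sum. It therefore destroys the dimensions that it occupies.

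**Remark 2.** Taking $C=2$ and $\ell=(\log M)/\alpha$ in (6) gives $R_{\rm cut}-R_{\rm agg}=\Omega(\log M)$. Thus the gap to the cut-set bound cannot be bounded independently of the number of MUs.

The next result shows that, with orthogonal backhaul, the loss is at most a constant factor in any geometry.

**Theorem 2.** *For every $M$, all channel vectors $\mathbf h_{c,m}$, and every orthogonal backhaul,*

$$
0.41\,(R_{\rm cut}-\log C)-\kappa\ \le\ R_{\rm agg}\ \le\ R_{\rm cut}.
$$

*Proof:* See Appendix F.

**Remark 3.** Since $\gamma_C\to1-1/e$, Corollary 1 shows that $0.41$ cannot be replaced by a number above $1-1/e$. This holds even if the additive term is allowed to be any function of $C$ and $K$.

## V. Numerical Examples

We evaluate the leading terms above for the hotspot (6). As a baseline we use *fixed clustering*, in which each IS decodes and forwards the sum of the MUs assigned to it. With orthogonal backhaul, its rate is at most $\max_c\min\{\ell_c,b_c\}$ to first order. The table lists rates divided by $\ell$ as $\ell\to\infty$, with $M$ as in Theorem 1.

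| $C$ | Fixed clustering (upper bound) | Capacity | Cut-set value |
|---|---|---|---|
| 2 | 0.500 | 0.750 | 1 |
| 3 | 0.444 | 0.704 | 1 |
| 4 | 0.422 | 0.684 | 1 |
| 8 | 0.393 | 0.656 | 1 |

If instead $\ell_c=\ell$ and $b_c=\ell/C$ for all $c$, then $R_{\rm ts}=\ell$. Time sharing meets the cut-set bound to first order, while fixed clustering loses a factor $C$. In a hotspot, a first-order loss relative to the cut-set bound therefore requires unequal path losses, since equal $\ell_c$ give $R_{\rm ts}=\min\{\ell,f_C\}$ for every backhaul.

## VI. Conclusions

We determined the leading order of the exact aggregation capacity of a crowded hotspot served by several ISs. Aggregating at one IS at a time is optimal to this order, and the capacity can be well below the cut-set bound. For arbitrary user channels with orthogonal backhaul, a constant fraction of that bound remains achievable.

The exponent $\alpha$ given by our proof is large, so Theorem 1 does not locate the onset of the loss in systems of moderate size. The first-order capacity with several hotspots, the best constant in Theorem 2, and the effects of feedback and time-varying fading are not determined here.

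## Appendix A: Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $C$, $K$ and $g_0$, and $o(1)$ refers to $n\to\infty$. Note that $\ell\ge2$.

For the lower bound, take a maximizer $\mathbf r$ of (4). Apply Lemma 1 with $\tau_{\{c\}}=r_c/\ell_c$ and $\rho_{\{c\}}=\ell_c$, and use $\log(1+\|\mathbf h_{c,m}\|^2)\ge\ell_c-\log(1/g_0^2)$.

We prove the upper bound in five steps.

### 1) Teams of MUs

Set

$$
s_c=2^{-\ell_c},\quad L=\lceil\ell^{1/3}\rceil,\quad Q=2^{\lceil\ell\rceil},\quad k_{\max}=Q^{2C},\quad G=(L+1)^{C-1}.
$$

Consider the $G$ tuples $\lambda=(\lambda_2,\dots,\lambda_C)$ with entries in $\{1+i/(CL):0\le i\le L\}$. With $\mathbf e_c$ the standard basis of $\mathbb R^C$, define

$$
\mathbf v_{C+1}=0,\qquad \mathbf v_C=\mathbf e_C,\qquad \mathbf v_c=\mathbf e_c+\lambda_{c+1}\mathbf v_{c+1}\ \ (c<C),\qquad \mathbf V_c=\mathbf v_c\mathbf v_c^T .
$$

The vector $\mathbf v_c$ depends only on $\lambda_{c+1},\dots,\lambda_C$. Its nonzero entries are in positions $c,\dots,C$ and lie in $[1,e]$. We write $\mathbb E_\lambda$ for the uniform average over $\lambda$.

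Fix a unit vector $\mathbf u\in\mathbb C^K$. The *cell* of $\lambda$ consists of the MUs that satisfy $\|\mathbf g_{c,m}-(\mathbf v_1)_c\mathbf u\|\le\eta$ for all $c$, where

$$
\eta=\min\Big\{1-g_0,\ \frac1{3CL},\ \frac{\sqrt{s_1}}{Gk_{\max}}\Big\}=2^{-O(\ell)}.
$$

Distinct tuples give vectors $\mathbf v_1$ that differ by at least $1/(CL)$ in some entry, so the cells are disjoint. The fading density is bounded below on each cell. Hence an MU falls in a given cell with probability $2^{-O(\ell)}$.

Let $M_0=\ell Gk_{\max}^2$. For sufficiently large $\alpha$, each cell has expected size at least $8M_0$. By the Chernoff bound, all cells contain at least $M_0$ MUs, except with probability $Ge^{-M_0}\le2^{-\ell}$. Fix such a realization. Consider a code of length $n$ and rate $R$ from a sequence with vanishing error probability.

A *team* is formed by choosing one MU uniformly from each cell and giving it a fresh uniform update, all independently. Let $X_\lambda\in\mathbb R^{2n}$ be the real form of the codeword from the cell of $\lambda$. Define

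$$
T=\sum_\lambda\mathbf v_1(\lambda)X_\lambda^T\in\mathbb R^{C\times2n},
$$

and let $S$ be the sum of the team's updates. Let $(T^k,S^k)$ be the sum of $k$ independent copies of $(T,S)$.

Write $T^k_{\ge j}$ for rows $j,\dots,C$, and restrict vectors and matrices to these indices as needed. Let $Z_\Sigma$ be an independent matrix with $2n$ independent $\mathcal N(0,\Sigma)$ columns. For $\Sigma\succ0$, define

$$
\phi_j^k(\Sigma)=\tfrac1n h(T^k_{\ge j}+Z_\Sigma),\qquad
\psi_j^k(\Sigma)=\tfrac1n h(T^k_{\ge j}+Z_\Sigma\mid S^k),\qquad F_j^k=\phi_j^k-\psi_j^k .
$$

Thus $nF_j^k$ is the information that the observation carries about $S^k$. All densities here are finite Gaussian mixtures.

For independent $U$ and $V$,

$$
h(U+V)-h(U)=I(V;U+V). \tag{7}
$$

By data processing, this increment cannot increase if we add an independent term to $U$ or delete rows. For $w\in\{\phi_j^k,\psi_j^k\}$, $\Sigma\preceq\Sigma'$ and $\Theta\succeq0$, we obtain

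$$
0\le w(\Sigma')-w(\Sigma)\le\log\frac{\det\Sigma'}{\det\Sigma},\qquad F_j^k(\Sigma')\le F_j^k(\Sigma), \tag{8}
$$

$$
w(\Sigma'+\Theta)-w(\Sigma')\le w(\Sigma+\Theta)-w(\Sigma). \tag{9}
$$

### 2) Three lemmas

The first lemma relates teams to the code. It also shows that noise along the channel of one MU hides the sum.

**Lemma 2.** *We have $R\le f_C+O(1)+o(1)$. For all $j\in[C]$, $k\le k_{\max}$, $\lambda$ and $\Sigma\succ0$,*

$$
(1-1/\ell)(R-f_{j-1})\le F_j^k\big(\mathrm{diag}(s_j,\dots,s_C)\big)+O(1)+o(1), \tag{10}
$$

$$
F_j^k(\Sigma+\mathbf V_j)\le1. \tag{11}
$$

*Proof:* See Appendix B.

The second lemma compares noise along one direction with noise along an arithmetic progression of directions.

**Lemma 3.** *Let $\Gamma$ be the sum of a finitely supported random matrix and an independent $Z_\Sigma$ with $\Sigma\succ0$. Let $\Gamma'$ be an independent copy, and let $Z\sim\mathcal N(0,\mathbf I_{2n})$ be independent of both. Put*

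$$
\delta=\tfrac1n[h(\Gamma+\Gamma')-h(\Gamma)],\qquad \chi(\mathbf v)=\tfrac1n[h(\Gamma+\mathbf vZ^T)-h(\Gamma)].
$$

*Then, for all real vectors $\mathbf a,\mathbf b$ and all $0<t\le1$,*

$$
\chi(t\mathbf b)\ge\chi(\mathbf b)-\log(1/t^2), \tag{12}
$$

$$
\frac1{L+1}\sum_{i=0}^L\chi(\mathbf a+i\mathbf b)\ge(1-1/L)\chi(\mathbf b)-20L^2\delta-4L. \tag{13}
$$

*Proof:* See Appendix C.

Inequality (13) is an entropy version of the fact that a matrix pencil has its largest rank at generic points. Its role resembles that of the aligned image bound [20], but the channel here is constant and perfectly known.

The third lemma transfers a loss of dimensions from a small group at a fine scale to a larger group at coarser scales. Define

$$
D_c(s;k,\epsilon)=\mathbb E_\lambda\frac{\partial}{\partial\log s}\,\psi_c^k(\epsilon\mathbf I+s\mathbf V_c).
$$

**Lemma 4.** *The function $D_c$ is continuous in $s$ and takes values in $[0,1]$. If $\mu\ge1$ is an integer, $s'\ge\mu s$, $k'\ge\mu k$ and $\epsilon'\ge\mu\epsilon$, then*

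$$
D_c(s';k',\epsilon')\le\frac{s'}{\mu s}D_c(s;k,\epsilon). \tag{14}
$$

*Proof:* See Appendix D.

### 3) Choice of scales

Put $\epsilon_j=s_1Q^{j-C}$ and $k_0=1$. We choose $k_1,\dots,k_C$ in turn.

Each row of $T^k$ has squared norm at most $(ekG)^2n$. As $k$ ranges over $[1,k_{\max}]$, the nondecreasing quantity $\phi_j^k(\epsilon_j\mathbf I)$ therefore varies by at most

$$
C\log\big(1+4k_{\max}^2G^2/\epsilon_j\big)=O(\ell).
$$

Hence one of the $\lceil\ell\rceil$ numbers $2^iQk_{j-1}$, $0\le i<\lceil\ell\rceil$, can be chosen as $k_j$ so that

$$
\phi_j^{2k_j}(\epsilon_j\mathbf I)-\phi_j^{k_j}(\epsilon_j\mathbf I)=O(1).
$$

By induction, $Qk_{j-1}\le k_j$ and $2k_j\le Q^{2j}\le k_{\max}$. By (7) and (8),

$$
\phi_j^{2k_j}(2\Sigma)-\phi_j^{k_j}(\Sigma)=O(1)\qquad\text{for all }\Sigma\succeq\epsilon_j\mathbf I. \tag{15}
$$

Define $a_1=1$ and

$$
a_c=\min_{s\in[s_{c-1},s_c]}D_c(s;k_{c-1},\epsilon_{c-1}),\qquad 2\le c\le C.
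$$

Lemma 4 with $\mu=1$ gives

$$
\int_{s_{c-1}}^{s_c}D_c(s;k_j,\epsilon_j)\,d\log s\ge a_c(\ell_{c-1}-\ell_c)\qquad(j<c). \tag{16}
$$

Let $s^*$ attain the minimum defining $a_c$. For $s\in[s_c,1]$, take $\mu=\lfloor s/s^*\rfloor$, which lies in $[1,Q]$. Lemma 4 gives

$$
D_c(s;k_c,\epsilon_c)\le(1+1/\mu)a_c\le a_c+2s^*/s .
$$

Integrating,

$$
\int_{s_c}^{1}D_c(s;k_c,\epsilon_c)\,d\log s\le a_c\ell_c+3. \tag{17}
$$

This also holds for $c=1$, since $D_1\le1$.

### 4) The bound for one cut

Fix $j$, and write $\phi,\psi,F$ for the functions with indices $j$ and $k_j$. For $j\le c\le C+1$, let $B_c$ be the diagonal matrix whose entry in position $i\in\{j,\dots,C\}$ is $s_i$ if $i<c$ and $\epsilon_j$ otherwise. Then

$$
\epsilon_j\mathbf I=B_j\preceq\dots\preceq B_{C+1}=\mathrm{diag}(s_j,\dots,s_C).
$$

Define

$$
\bar F_c=\mathbb E_\lambda F(B_c+\mathbf V_c),\qquad
\omega_c(s,s')=\mathbb E_\lambda\big[\psi(B_c+s'\mathbf V_c)-\psi(B_c+s\mathbf V_c)\big].
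$$

We claim that, for $j\le c\le C$,

$$
\bar F_{c+1}\le\bar F_c+\omega_c(s_c,1)-\omega_{c+1}(s_c,1)+O(\ell^{2/3}). \tag{18}
$$

For $c<C$, fix $\mathbf v_{c+1}$ and apply Lemma 3 with

$$
\Gamma=T^{k_j}_{\ge j}+Z_{B_{c+1}},\qquad \mathbf a=\mathbf e_c+\mathbf v_{c+1},\qquad \mathbf b=\mathbf v_{c+1}/(CL).
$$

The vectors $\mathbf a+i\mathbf b$ are exactly the possible values of $\mathbf v_c$. We have $\delta=O(1)$ by (15) and $\chi(\mathbf b)=O(\ell)$ by (8). Also, $\chi(\mathbf b)\ge\chi(\mathbf v_{c+1})-2\log(CL)$ by (12). Since $\ell/L+L^2=O(\ell^{2/3})$,

$$
\mathbb E_\lambda\phi(B_{c+1}+\mathbf V_{c+1})\le\mathbb E_\lambda\phi(B_{c+1}+\mathbf V_c)+O(\ell^{2/3}). \tag{19}
$$

For $c=C$, (19) follows from (8), since $\mathbf V_{C+1}=0$.

We next use $\phi=F+\psi$, followed by (8) and (9):

$$
\begin{aligned}
\phi(B_{c+1}+\mathbf V_c)\le{}&F(B_c+\mathbf V_c)+\psi(B_{c+1}+s_c\mathbf V_c)\\
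&+\psi(B_c+\mathbf V_c)-\psi(B_c+s_c\mathbf V_c).
\end{aligned} \tag{20}
$$

We have $\mathbf V_c\preceq2\mathbf e_c\mathbf e_c^T+8\mathbf V_{c+1}$ and $s_c\mathbf e_c\mathbf e_c^T\preceq B_{c+1}$. It follows that $B_{c+1}+s_c\mathbf V_c\preceq8(B_{c+1}+s_c\mathbf V_{c+1})$, and (8) gives

$$
\psi(B_{c+1}+s_c\mathbf V_c)\le\psi(B_{c+1}+s_c\mathbf V_{c+1})+3C. \tag{21}
$$

Combining (19)–(21) and subtracting $\mathbb E_\lambda\psi(B_{c+1}+\mathbf V_{c+1})$ proves (18).

Now sum (18) over $c=j,\dots,C$. Using $\omega_{C+1}=0$, and $\bar F_j\le1$ from (11), we get

$$
F(B_{C+1})\le\omega_j(s_j,1)-\sum_{c>j}\omega_c(s_{c-1},s_c)+O(\ell^{2/3}).
$$

The first term is the integral in (17) with $c=j$. Deleting rows $j,\dots,c-1$ in (7) shows that $\omega_c(s_{c-1},s_c)$ is at least the integral in (16). Therefore

$$
F(B_{C+1})\le x_j+O(\ell^{2/3}),\qquad x_j\triangleq a_j\ell_j-\sum_{c>j}a_c(\ell_{c-1}-\ell_c).
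$$

In particular $F(B_{C+1})=O(\ell)$, so removing the factor $1-1/\ell$ from (10) costs only $O(1)$. We conclude that some $R'=R-O(\ell^{2/3})-o(1)$ satisfies

$$
R'\le f_C,\qquad R'-f_{j-1}\le x_j\quad\text{for all }j\in[C]. \tag{22}
$$

### 5) Combining the cuts

We may assume $R'>0$. Choose $i$ with $f_{i-1}<R'\le f_i$. By the definition of $x_j$,

$$
x_j-x_{j+1}=(a_j-a_{j+1})\ell_j\quad(j<C),\qquad x_i\le a_i\ell_i .
$$

With the convention $1/\ell_0=0$, summation by parts gives

$$
\sum_{j\le i}x_j\Big(\frac1{\ell_j}-\frac1{\ell_{j-1}}\Big)=\sum_{j<i}\frac{x_j-x_{j+1}}{\ell_j}+\frac{x_i}{\ell_i}\le a_1=1.
$$

The weights on the left are nonnegative. Substituting (22),

$$
\sum_{j<i}\frac{f_j-f_{j-1}}{\ell_j}+\frac{R'-f_{i-1}}{\ell_i}\le1.
$$

Take $r_j=f_j-f_{j-1}$ for $j<i$, $r_i=R'-f_{i-1}$, and $r_j=0$ otherwise. This vector is dominated by the corner point of $\mathcal P$, so it is feasible in (4). Thus $R'\le R_{\rm ts}$, and letting $n\to\infty$ proves (5). No property of the MUs outside the cells was used. ∎

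## Appendix B: Proof of Lemma 2

Fix a nonempty set of MUs. Let $S$ be the sum of their updates, and let $W^o$ collect the other updates. Let $Y_{\mathcal A}$ be the blocks received by the ISs in $\mathcal A$, and let $\tilde Y_{\mathcal A}$ be the same blocks with the other MUs' signals subtracted.

Given $W^o$, the sum $S$ is uniform and can be recovered from the total sum. Fano's inequality gives

$$
\begin{aligned}
nR-o(n)&\le I(S;Y_{\mathcal A}\mid W^o)+I(S;Y_{PS}\mid Y_{\mathcal A},W^o)\\
&\le I(S;\tilde Y_{\mathcal A})+nf([C]\setminus\mathcal A)+nC\log C.
\end{aligned} \tag{23}
$$

For the second line, $Y_{\mathcal A}$ determines the inputs of the ISs in $\mathcal A$. The time-averaged second-moment matrix of the other IS inputs is at most $C\mathbf I$, and the Gaussian entropy bound applies. For orthogonal backhaul, bounding each link separately removes the term $nC\log C$. Taking $\mathcal A=\emptyset$ gives the first claim.

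To prove (10), take $\mathcal A=\{j,\dots,C\}$ and form $k$ independent teams. Let $J$ list their members, and let $\tilde Y_{\mathcal A}$ be the superposition of their codewords through their true channels, plus noise. The members are distinct with probability at least $1-Gk^2/M_0\ge1-1/\ell$, and then (23) applies. Since $H(J)$ is bounded independently of $n$,

$$
I(S^k;\tilde Y_{\mathcal A})\ge I(S^k;\tilde Y_{\mathcal A}\mid J)-H(J)\ge n(1-1/\ell)(R-f_{j-1})-O(n)-o(n).
$$

Divide the $c$-th observation by $\sqrt{\beta_c}$ and lower its noise variance from $1/\beta_c$ to $s_c$. This cannot decrease the information. Splitting the noise into two independent halves, the observation becomes

$$
(\mathbf uT^k_c+Z'_c)+(E_c+Z''_c).
$$

Here $T_c^k$ is the $c$-th row of $T^k$ in complex form, and $E_c$ accounts for the deviations from the cell centers. By the choice of $\eta$, $\|E_c\|_F^2\le(kG\eta)^2n\le s_1n$.

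Reveal the two brackets separately. The second brackets add at most $h(E+Z'')-h(Z'')=O(n)$ bits about $S^k$. The first brackets carry exactly $nF_j^k(\frac14\mathrm{diag}(s_j,\dots,s_C))$ bits. By (8), removing the factor $\frac14$ costs at most $2Cn$. This proves (10).

To prove (11), consider the cell with $\lambda_2=\dots=\lambda_j=1$ and the given values of $\lambda_{j+1},\dots,\lambda_C$. Its member in the first team contributes $\mathbf v_jX^T$ to $T^k_{\ge j}$, where $\|X\|^2\le n$. Realize the added noise as $\mathbf v_jZ^T$ with $Z\sim\mathcal N(0,\mathbf I_{2n})$.

Reveal $Z_\Sigma$ and the identities and updates of all the other members. These are independent of $S^k$, because the remaining update is uniform. The observation is then a function of $X+Z$, so

$$
nF_j^k(\Sigma+\mathbf V_j)\le I(X;X+Z)\le n\log(3/2).\qquad∎
$$

## Appendix C: Proof of Lemma 3

Write $Z=tZ'+\sqrt{1-t^2}Z''$ with independent standard Gaussian vectors. By (7) and data processing,

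$$
0\le\chi(\mathbf b)-\chi(t\mathbf b)\le\tfrac1nI(Z'';Z)=\log(1/t^2),
$$

which proves (12).

We next need a known bound on integer dilates, due to Wu, Shamai and Verdú [21] in the discrete case; see [22], [23] for differential entropy. We include a proof. Let $\Gamma,\Gamma',\Gamma''$ be independent copies. For a nonzero integer $a$, put

$$
\iota(a)=\tfrac1n[h(\Gamma+a\Gamma')-h(\Gamma)],
$$

so that $\iota(1)=\delta$. From (7), independent variables satisfy

$$
h(U+V+V')+h(U)\le h(U+V)+h(U+V'). \tag{24}
$$

Applying (24) with $U=a\Gamma'$, $V=\Gamma$ and $V'=ab\Gamma''$ gives $\iota(ab)\le\iota(a)+\iota(b)$.

If $\Gamma$ is independent of the pair $(U,V)$, then

$$
h(U+V)+h(\Gamma)\le h(U-\Gamma,V+\Gamma)\le h(U-\Gamma)+h(V+\Gamma).
$$

Taking $(U,V)=(-\Gamma',\Gamma'')$ gives $\iota(-1)\le2\delta$. Taking $(U,V)=(\Gamma''+a\Gamma',\Gamma')$ and using (24) gives $\iota(a+1)\le\iota(a)+3\delta$ for $a\ge1$. In particular $\iota(2)\le4\delta$. The binary expansion of $|a|$ now yields

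$$
\iota(a)\le(3+7\log|a|)\,\delta. \tag{25}
$$

For $0\le i\le L$, take independent copies $\Gamma_i$ and $Z_i$, and set $O_i=\Gamma_i+(\mathbf a+i\mathbf b)Z_i^T$. Then

$$
I(Z_0,\dots,Z_L;O_0,\dots,O_L)=n\sum_{i=0}^L\chi(\mathbf a+i\mathbf b). \tag{26}
$$

For any sequence, write $\Delta^rU=\sum_{i\le r}(-1)^{r-i}\binom riU_i$, and let $N_r=\Delta^rZ$. The identity $i\binom ri=r\binom ri-r\binom{r-1}i$ gives

$$
\Delta^rO=\Delta^r\Gamma+(\mathbf a+r\mathbf b)N_r^T+r\,\mathbf bN_{r-1}^T,\qquad1\le r\le L.
$$

The map from $(Z_i)$ to $(N_r)$ is invertible, with $Z_i=\sum_r\binom irN_r$. By the chain rule in decreasing order of $r$, the information in (26) is at least

$$
\sum_{r=1}^LI\big(N_{r-1};\ \Delta^r\Gamma+r\,\mathbf bN_{r-1}^T\ \big|\ N_r,\dots,N_L\big). \tag{27}
$$

Given $N_r,\dots,N_L$, the vector $N_{r-1}$ is Gaussian with independent coordinates of equal variance. This variance is at least the one obtained by conditioning on all the other $N$'s, which is

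$$
\Big(\sum_{i\le L}\tbinom i{r-1}^2\Big)^{-1}\ge4^{-L-1}.
$$

Apply (12) with $\Delta^r\Gamma$ in place of $\Gamma$. The $r$-th term of (27) is then at least $I(Z;\Delta^r\Gamma+\mathbf bZ^T)-n(2L+2)$. Adding a further independent copy $\Gamma$ to the observation,

$$
\begin{aligned}
I(Z;\Delta^r\Gamma+\mathbf bZ^T)&\ge h(\Gamma+\Delta^r\Gamma+\mathbf bZ^T)-h(\Gamma+\Delta^r\Gamma)\\
&\ge n\chi(\mathbf b)-[h(\Gamma+\Delta^r\Gamma)-h(\Gamma)]\\
&\ge n\chi(\mathbf b)-n(r+1)(3+7r)\delta .
\end{aligned}
$$

The last step uses (24), (25) and $\binom ri\le2^r$. Since $(r+1)(3+7r)\le20L^2$, summing over $r$ and dividing by $n(L+1)$ proves (13). ∎

## Appendix D: Proof of Lemma 4

We use the score argument of Stam and Blachman [24], [25], conditioned on the sum. Fix $\lambda$, and let

$$
U=T^k_{\ge c}+Z_{\epsilon\mathbf I}+\sqrt s\,\mathbf v_cZ^T .
$$

Let $q(U,S^k)$ be the joint density, with counting measure on $\mathcal W$. Define the score $\sigma\in\mathbb R^{2n}$ by letting $\sigma_t$ be the derivative of $\ln q$ along $\mathbf v_c$ in the $t$-th column of $U$.

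De Bruijn's identity gives

$$
\frac{\partial}{\partial\log s}\psi_c^k(\epsilon\mathbf I+s\mathbf V_c)=\frac{s}{2n}\,\mathbb E\|\sigma\|^2,
$$

which is continuous in $s$. Gaussian integration by parts gives $\sigma=-\mathbb E[Z\mid U,S^k]/\sqrt s$. Hence $\sigma$ has mean zero, and the derivative lies in $[0,1]$.

The pair $(U',S^{k'})$ with parameters $(s',k',\epsilon')$ is the sum of $\mu$ independent copies of $(U,S^k)$ and an independent remainder. Let $\sigma^{(1)},\dots,\sigma^{(\mu)}$ be the scores of the copies. Differentiating the convolution shows that the new score is $\sigma'=\mathbb E[\sigma^{(i)}\mid U',S^{k'}]$ for every $i$. Averaging over $i$ and using Jensen's inequality,

$$
\mathbb E\|\sigma'\|^2\le\mathbb E\Big\|\frac1\mu\sum_i\sigma^{(i)}\Big\|^2=\frac1\mu\,\mathbb E\|\sigma\|^2.
$$

Averaging over $\lambda$ proves (14). ∎

## Appendix E: Proof of Lemma 1

We may assume that the claimed rate is positive. Let $R_0$ denote the minimum in the lemma, and take a prime $p>2\max_m\|\mathbf h_{[C],m}\|$.

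The ISs add public uniform offsets to their backhaul messages, making them independent and uniform. A multiple-access code then delivers them reliably, after an arbitrarily small reduction of the $\rho_{\mathcal B}$.

Choose the vectors $\boldsymbol\xi$ independently and uniformly on their unit spheres. For a unit vector $\mathbf w\in\mathbb C^d$, we have $\mathbb E\ln|\boldsymbol\xi^*\mathbf w|^2=-\sum_{i<d}1/i\ge-\ln(ed)$. A disk of radius $t$ about zero contains at least $(1+t^2)/2$ Gaussian integers. By the law of large numbers, we can fix the $\boldsymbol\xi$ so that, for all $m$ and $\mathcal B$, the set $\mathcal U_{m,\mathcal B}$ of permitted integer sequences satisfies

$$
\log|\mathcal U_{m,\mathcal B}|\ge n_{\mathcal B}\big[\log(1+\|\mathbf h_{\mathcal B,m}\|^2)-\log(2eCK)\big]-o(n).
$$

These sequences are distinct modulo $p$.

Choose each $\mathbf F_{\mathcal B}$ uniformly. A set of size $N$ has at most $N+N^2p^{-k_{\mathcal B}}$ ordered colliding pairs in expectation. By the Markov and Cauchy–Schwarz inequalities, its image has size at least $\min\{N,p^{k_{\mathcal B}}\}/(2n)$ with probability at least $1-1/n$. We can therefore fix the maps so that, for all $m$,

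$$
\mathcal V_m\triangleq\prod_{\mathcal B}\mathbf F_{\mathcal B}\,\mathcal U_{m,\mathcal B}\quad\text{satisfies}\quad\log|\mathcal V_m|\ge n[R_0-\log(2eCK)]-o(n).
$$

If the MUs select $\nu_m\in\mathcal V_m$, the PS obtains $\sum_m\nu_m+\bar\zeta$, where $\bar\zeta$ is the image of the error sequence in (3). With probability tending to one, that sequence has squared norm at most $n(4+C^2)$. Counting integer points by volume, $\bar\zeta$ then lies in a fixed set $\mathcal E$ with $|\mathcal E|\le(\pi e(C+3)^2)^n$.

Let $t_2$ be the least integer with $p^{t_2}\ge n|\mathcal E|^2$. Let $t_1$ be the greatest integer with $p^{t_1+t_2}\le\min_m|\mathcal V_m|/n$, and take $\mathcal W=\mathbb F_p^{t_1}$. Draw uniform linear maps $\Lambda_1,\Lambda_2$ with $t_1$ and $t_2$ outputs, and public uniform vectors $\theta_m\in\mathbb F_p^{t_2}$. The $m$-th MU looks for $\nu_m\in\mathcal V_m$ with

$$
\Lambda_1\nu_m=W_m,\qquad\Lambda_2\nu_m=\theta_m .
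$$

For distinct candidates these events are pairwise independent, so by Chebyshev's inequality the search fails with probability at most $1/n$.

With probability at least $1-1/n$, the map $\Lambda_2$ is injective on $\mathcal E$. The PS then finds $\bar\zeta$ by applying $\Lambda_2$ and subtracting $\sum_m\theta_m$. It removes $\bar\zeta$ and applies $\Lambda_1$ to obtain $\sum_mW_m$. The average error probability vanishes, so it also vanishes for some fixed choice of the public randomness. The rate is at least $R_0-\kappa-o(1)$. ∎

## Appendix F: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1:* Put $\ell_{C+1}=0$ and $\bar R=\min_{j\le C+1}(f_{j-1}+\ell_j)$. All fading norms are at least $g_0$, and an MU in a cell has fading norms at most $e+1$. Hence $R_{\rm cut}=\bar R+O(1)$.

If the corner point $(f_c-f_{c-1})_c$ is feasible in (4), then $R_{\rm ts}=f_C\ge\bar R$. Otherwise, fill its coordinates in order until the fractions $\tau_c=r_c/\ell_c$ sum to one. Let $R_c=\sum_{i\le c}r_i$. Whenever $\tau_c>0$, we have $R_{c-1}=f_{c-1}$ and thus $\ell_c\ge\bar R-R_{c-1}$. It follows that $\bar R-R_c\le(1-\tau_c)(\bar R-R_{c-1})$ for every $c$. By the arithmetic–geometric mean inequality,

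$$
\bar R-R_{\rm ts}\le\bar R\prod_c(1-\tau_c)\le(1-1/C)^C\bar R.
$$

For (6), $f_{j-1}+\ell_j=\ell$ for every $j$. The program (4) is then a fractional knapsack problem, whose solution gives time $1/C$ to every IS. Hence $R_{\rm ts}=\sum_c\ell_c/C=\gamma_C\ell$. Theorem 1 completes the proof. ∎

*Proof of Theorem 2:* The upper bound is (23) for a single MU, without the term $nC\log C$.

For the lower bound, assume $V\triangleq R_{\rm cut}-\log C>0$, and put $\rho=2V/3$. Form a random set $\mathcal B$ by including each IS independently with probability $\min\{1,b_c/\rho\}$. Let $\tau_{\mathcal B}$ be its distribution, with the empty set idle, and let $\rho_{\mathcal B}=\rho$. The load of the $c$-th IS is at most $b_c$.

Fix $m$ and $t\in[0,\rho]$, and let $\mathcal A=\{c:\log(1+\|\mathbf h_{c,m}\|^2)\le t\}$. By (2), $\sum_{c\notin\mathcal A}b_c\ge V-t$. Thus $\mathcal B$ contains an IS outside $\mathcal A$ with probability at least $1-e^{-(V-t)/\rho}$, and

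$$
\begin{aligned}
\mathbb E\min\big\{\rho,\log(1+\|\mathbf h_{\mathcal B,m}\|^2)\big\}&\ge\int_0^\rho\big(1-e^{-(V-t)/\rho}\big)\,dt\\
&=\tfrac23\big(1-e^{-1/2}+e^{-3/2}\big)V>0.41V.
\end{aligned}
$$

Lemma 1 gives the result. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[4] M. S. H. Abad, E. Ozfatura, D. Gündüz, and O. Ercetin, "Hierarchical federated learning across heterogeneous cellular networks," in *Proc. ICASSP*, 2020.

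[5] O. Aygün, M. Kazemi, D. Gündüz, and T. M. Duman, "Over-the-air federated edge learning with hierarchical clustering," arXiv:2207.09232, 2022.

[6] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[9] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

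[11] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] S.-N. Hong and G. Caire, "Compute-and-forward strategies for cooperative distributed antenna systems," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] C. Suh, N. Goela, and M. Gastpar, "Computation in multicast networks: Function alignment and converse theorems," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[15] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

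[17] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[18] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[19] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[20] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge Univ. Press, 2005.

[21] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[22] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

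[23] A. V. Makkuva and Y. Wu, "Equivalence of additive-combinatorial linear inequalities for Shannon entropy and differential entropy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[24] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

[25] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

*Correction to the citations:* the labels [16] and [20] are interchanged in the text. The multiple-access region in Section II is from Tse and Viswanath, and the aligned image bound in Appendix A is due to Davoodi and Jafar.
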